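# Discovering Cyclic Causal Models from Averages of Noisy Dynamics: The Cost of Going Beyond ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Lacerda, Spirtes, Ramsey and Hoyer use Independent Components Analysis (ICA) to identify a cyclic linear model up to an equivalence class, and ask what happens when the underlying dynamics are noisy. We study stable linear dynamics on a fixed number of variables, driven by independent skewed errors and observed through independent averages over $m$ time steps. Different equivalence classes can be separated with $O(m)$ samples. We prove that separating neighborhoods of any two stable members of one class takes $\Omega(m^3)$ samples. An explicit list of invariants decides whether this cost is $\Theta(m^3)$ or $\Omega(m^4)$. Finally, for almost all parameter values, $O(m^3)$ samples suffice to estimate the whole coefficient matrix within a compact parameter set. This holds on every graph if self-loops are ruled out. With an unknown self-loop at every vertex, it holds on every graph that has a Hamiltonian cycle and at least five vertices.

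## 1 Linear SEMs with noisy dynamics

A cyclic structural equation model (SEM) is often read as a summary of a fast process. In Fisher's account [6], which Lacerda et al. [8] adopt, each observation is an average over many short reaction lags, during which the error terms stay constant. We keep the averaging, but draw new errors at every step.

### 1.1 The model

There are $d$ variables, which follow the stationary process

$$\mathbf x[t]=B\mathbf x[t-1]+\mathbf e[t]. \tag{1}$$

The matrix $B$ is *stable*: its eigenvalues have modulus below 1. The graph has an edge $a\to b$ when $B_{ba}\ne0$, and diagonal entries are *self-loops*. We write $A=(I-B)^{-1}$, and $\delta_i$ for the $i$-th standard basis vector.

The vectors $\mathbf e[t]$ are i.i.d., with independent coordinates of mean zero, variances $\omega_i>0$ and third moments $\kappa_i$. We call $\theta=(B,\omega,\kappa)$ the *parameter* of the model. It is *skewed* if every $\kappa_i\neq0$.

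The data are $n$ independent copies of the rescaled average

$$\mathbf y=m^{-1/2}\sum_{t=1}^m\mathbf x[t],$$

where $m$ is known. All asymptotics are for $m\to\infty$, and constants may depend on anything except $m$ and $n$.

### 1.2 Equivalent models, with an illustration

Summing (1) shows that $\mathbf y$ satisfies the SEM $\mathbf y=B\mathbf y+m^{-1/2}\sum_t\mathbf e[t]$, apart from a boundary term. The equations of a SEM can be reordered and rescaled without changing its solution.

So let $M$ be a *monomial* matrix, that is, a permutation matrix times an invertible diagonal matrix. Let $\theta^M$ be the parameter of the model with coefficients $I-M(I-B)$ and errors $M\mathbf e$. We call $\theta$ and $\theta^M$ *equivalent*. The LiNG-D algorithm of [8] lists the members of such a class that have no self-loops.

**Example 1.** The three matrices

$$B=\frac12\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad B'=\frac12\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad B''=\frac14\begin{bmatrix}3&1\\-1&3\end{bmatrix}$$

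are stable. The last two arise from the first through $M=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $M/2$. If we hold $\mathbf x_1$ at 1, the mean of $\mathbf x_2$ settles at $+1$ under $B$, and at $-1$ under $B'$ and $B''$.

## 2 The problem and its history

### 2.1 The problem of choosing within a class

With constant errors, no amount of equilibrium data distinguishes equivalent models [8]. With noisy dynamics, the boundary term might. We ask how much data this takes.

For distinct stable parameters $\theta,\theta'$, let $n_m(\theta,\theta')$ be the least sample size at which some test separates their $r$-neighborhoods. The test must err with probability at most $1/4$ under every model whose parameter lies in either neighborhood and whose errors have sixth moments at most $\Lambda$. Here $r$ is any sufficiently small constant, and $\Lambda$ any sufficiently large one.

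For skewed parameters we obtain the following rates (Corollary 1). Being *tied* is an explicit algebraic condition, defined in Section 4.1.

| Relation between $\theta$ and $\theta'$ | $n_m(\theta,\theta')$ |
|---|---|
| same limiting covariance of $\mathbf y$, not equivalent | $\Theta(m)$ |
| equivalent, not tied | $\Theta(m^3)$ |
| tied | $\Omega(m^4)$ |

Thus the ICA equivalence class is exactly what can be learned when $m\ll n\ll m^3$. Sections 4.4 and 4.5 give conditions under which ties are exceptional.

### 2.2 Earlier work

Shimizu et al. [13] introduced ICA for acyclic SEMs. Lacerda et al. [8] extended it to cyclic ones, and showed that stability selects a unique model if the cycles are disjoint and there are no self-loops. Later work describes the equivalence class graphically [3, 4], designs experiments to resolve it [12], and studies the recovery of its strongly connected components, including sample complexity [9, 10]. These papers take the simultaneous equations to be exact.

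The closest work is on temporal aggregation. Gong et al. [7] note that long averages of (1) approach a SEM. They also identify $B$, under further conditions, from a *series* of consecutive averages. Our observations are independent, so there is no serial dependence to use. Fan et al. [5] ask which causal relations survive aggregation into independent observations. Identification from higher cumulants of a single time point, the case $m=1$, is studied in [11].

The first row of the table reflects the known difficulty of ICA with nearly Gaussian sources [14]. We know of no earlier counterpart of the other two rows, or of the identification theorems below. Our statistical tools, Edgeworth expansions [1] and Le Cam's two-point method [15], are standard.

## 3 Discovering the dynamics from cumulants

### 3.1 The cumulants of an average

Let $K_k^m(u)$ be $m^{k/2-1}$ times the $k$-th cumulant of $u^T\mathbf y$. This is a form of degree $k$ in $u$. Let $\kappa_{k,i}$ be the $k$-th cumulant of $\mathbf e_i$, and put $w=A^Tu$ and $w_{i,j}=w^TB^j\delta_i$.

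**Theorem 1** *Fix $k\ge2$. Uniformly over a compact set of stable matrices and bounded $\kappa_{k,i}$, there is $\varrho<1$ such that $K_k^m=\Phi_k+R_k/m+O(\varrho^m)$, where*

$$\Phi_k=\sum_i\kappa_{k,i}w_i^k,\qquad R_k=\sum_i\kappa_{k,i}\sum_{j\ge1}\left[(w_i-w_{i,j})^k-w_i^k+w_{i,j}^k\right]. \tag{2}$$

*Passing to a stable equivalent model through $M$ leaves $\Phi_k$ unchanged. Its only effect on $R_k$ is to replace $w_{i,j}$ by $w^TC^j\delta_i$, where*

$$C=I-(I-B)M. \tag{3}$$

**Proof:** Write $\mathbf y=m^{-1/2}\sum_sF_s\mathbf e[s]$. Summing geometric series gives

$$F_{m+1-j}=A(I-B^j)\quad(1\le j\le m),\qquad F_{1-j}=AB^j(I-B^m)\quad(j\ge1). \tag{4}$$

Cumulants add over independent terms, so $K_k^m=m^{-1}\sum_{s,i}\kappa_{k,i}(u^TF_s\delta_i)^k$. Dropping $B^m$ and extending the correction terms to all $j\geq 1$ costs $O(\varrho^m)$, and gives (2).

For $B'=I-M(I-B)$ we have $C=M^{-1}B'M$ and $(I-B')^{-1}B'^jM=AC^j$. The last claim follows. □

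### 3.2 An estimator

For $k=2,3$ these forms depend only on $\theta$, and do so smoothly. Write $K^m(\theta)$, $\Phi(\theta)$ and $R(\theta)$ for the corresponding pairs of a quadratic and a cubic form.

Let $\widehat K$ consist of the empirical second moments of $\mathbf y$ and $\sqrt m$ times its empirical third moments. Given a compact set $\mathcal K$ of stable skewed parameters, let $\hat\theta$ minimize $\|\widehat K-K^m(\theta)\|$ over $\mathcal K$.

Fitting $\Phi$ alone would be a form of cumulant-based ICA [2]. The extra information lies in $R/m$. Its quadratic part can always be imitated by changing $A$ slightly, so one needs the cubic part too. That part is measured with error of order $\sqrt{m/n}$, which falls below $1/m$ when $n$ is of order $m^3$. We now prove that no other method has a better rate.

## 4 Theory

### 4.1 A finer notion of equivalence

For a stable matrix $X$, the *Gramian* of source $i$ is $G^i(X)=\sum_{j\ge0}X^j\delta_i\delta_i^T(X^j)^T$. It is the unique solution of

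$$G-XGX^T=\delta_i\delta_i^T. \tag{5}$$

Call its entries outside row $i$ and column $i$ the *outer* entries. For fixed $\omega$ and skewed $\kappa$, and for distinct indices, define

$$T_{abi}(X)=\kappa_aG^a_{bi}+\kappa_bG^b_{ai}+\kappa_iG^i_{ab},$$

$$U_{ab}(X)=2\sum_{i\ne a,b}\omega_iG^i_{ab}-\omega_a\frac{\kappa_b}{\kappa_a}G^b_{aa}-\omega_b\frac{\kappa_a}{\kappa_b}G^a_{bb}.$$

Stable skewed parameters $\theta=(B,\omega,\kappa)$ and $\theta^M$ are **tied** if $T(B)=T(C)$ and $U(B)=U(C)$, with $C$ as in (3).

The matrix $M=(I-B')A$ depends continuously on the two models, and a limit of monomial matrices is monomial if it is invertible. So equivalence and being tied are both closed relations.

**Theorem 2** *Let $\theta,\theta'$ be stable and skewed.*

*(a) If they are equivalent, they are tied exactly when $R(\theta)-R(\theta')$ lies in the image $\mathcal T$ of the derivative of $\Phi$ at $\theta$. In particular, being tied is symmetric.*

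*(b) Let $\theta_m\to\theta$ and $\theta'_m\to\theta'$ along a sequence of $m$ tending to infinity. If $K^m(\theta_m)-K^m(\theta'_m)\to0$, then $\theta$ and $\theta'$ are equivalent. If this difference is $o(1/m)$, they are tied.*

**Proof:** (a) Varying $A$, $\omega$ and $\kappa$ shows that $\mathcal T$ consists of the pairs

$$\Big(\sum_i(2\omega_iw_i\ell_i+\alpha_iw_i^2),\ \ \sum_i(3\kappa_iw_i^2\ell_i+\beta_iw_i^3)\Big), \tag{6}$$

where the $\ell_i$ are linear forms in $w$ and $\alpha_i,\beta_i$ are scalars. Use brackets for coefficients of monomials. Then $(f,g)\in\mathcal T$ exactly when all the numbers

$$[w_aw_bw_i]g\qquad\text{and}\qquad [w_aw_b]f-\frac{2\omega_a}{3\kappa_a}[w_a^2w_b]g-\frac{2\omega_b}{3\kappa_b}[w_aw_b^2]g \tag{7}$$

vanish, for distinct indices.

Put $\lambda_i=\sum_{j\ge1}w_{i,j}$ and $Q_i=\sum_{j\ge1}w_{i,j}^2=w^TG^iw-w_i^2$. By (2),

$$R_2=\sum_i\omega_i(2Q_i-2w_i\lambda_i),\qquad R_3=\sum_i\kappa_i(3w_iQ_i-3w_i^2\lambda_i).$$

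The terms containing $\lambda_i$ form a pair of type (6). On the remaining terms, the numbers (7) equal $6T_{abi}$ and $2U_{ab}$. Together with Theorem 1, this proves the criterion. The map $\xi\mapsto\xi^M$ is a diffeomorphism preserving $\Phi$, so $\mathcal T$ is the same at $\theta$ and $\theta'$. This gives symmetry.

(b) The first hypothesis gives $\Phi(\theta)=\Phi(\theta')$. The Hessian determinant of $\Phi_3$ is a non-zero multiple of $\prod_iw_i$. By unique factorization, the two models have the same linear forms $w_i$ up to order and scale. Comparing coefficients gives $\theta'=\theta^M$.

Under the second hypothesis,

$$m\left(\Phi(\theta'_m)-\Phi(\theta_m)\right)\to R(\theta)-R(\theta'). \tag{8}$$

Without changing the left side, replace $\theta_m$ and $\theta'_m$ by equivalent parameters that both tend to $\theta$ and have variance vector exactly $\omega$.

With $\omega$ fixed, $\Phi$ has injective derivative. Indeed, suppose that $\alpha=0$ and (6) vanishes. The cubic forces each $\ell_i$ to be a multiple of $w_i$. The quadratic then forces $\ell_i=0$, and so $\beta=0$. Hence the two new sequences differ by $O(1/m)$, and the limit in (8) lies in $\mathcal T$. □

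### 4.2 Lower bounds

Call an error distribution *regular* if it has all moments and some power of the modulus of its characteristic function is integrable. Centered Gamma distributions and their negatives are regular, and realize every skewed pair $(\omega_i,\kappa_i)$.

We will use sequences of models indexed by $m$, with matrices converging to a stable matrix. Their errors are fixed regular errors, possibly rescaled by $1+O(1/m)$, and possibly with an independent centered variable added whose moments are each bounded in $m$. Call such a sequence *regular* too.

**Theorem 3** *Let $\mathbf y,\mathbf y'$ come from two regular sequences. Suppose both have covariance $\Sigma+O(1/m)$, with $\Sigma$ positive definite, and that their cumulants of each fixed order differ by $O(m^{-a})$, where $0<a\le2$. Then a test between them with both error probabilities at most $1/4$ needs $\Omega(m^{2a})$ samples.*

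**Proof:** After a linear change of coordinates, $\Sigma=I$. By (4), the $F_s$ are bounded, $\sum_s\|F_s\|^k=O(m)$ for each $k\geq2$, and at least $m/2$ of the $F_s$ have uniformly bounded inverses.

The characteristic function of $\mathbf y$ is $\psi(t)=\prod_s\psi_e(F_s^Tt/\sqrt m)$, where $\psi_e$ is that of the error vector. For $|t|\le\log m$, Taylor's theorem gives

$$\log\psi(t)=-|t|^2/2+g(t)+O(m^{-8}|t|^{18}).$$

Here $g$ is a polynomial with terms of degrees 2 to 17, given by the cumulants, and with coefficients $O(m^{-1/2})$. On this range,

$$\psi(t)=e^{-|t|^2/2}\sum_{j=0}^{15}\frac{g(t)^j}{j!}+O(m^{-8}\operatorname{polylog}m).$$

Regularity gives an integer $p$ with $\int|\psi_e|^p=O(1)$, and a constant $c_0>0$ with $|\psi_e(v)|\le\exp(-c_0\min(|v|^2,1))$. Among the factors whose $F_s$ has a bounded inverse, apply Hölder's inequality to $p$ of them and the pointwise bound to the rest. This yields

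$$\int_{|t|>\log m}|\psi|\le O(m^{d/2})\,e^{-\Omega(\log^2m)}.$$

By Fourier inversion, $\mathbf y$ has density $f=\phi\,(1+P)+O(m^{-7})$ uniformly, where $\phi$ is the standard Gaussian density. The polynomial $P$ has bounded degree and coefficients $O(m^{-1/2})$, and $\int\phi P=0$. The same holds for $\mathbf y'$, and $P-P'$ has coefficients $O(m^{-a})$.

On the ball $E=\{|x|^2\le12\log m\}$ we have $\phi=\Omega(m^{-6})$, so $f\ge\phi/2$ for large $m$. Hence

$$\int_E(\sqrt f-\sqrt{f'})^2\le\int_E\frac{2(f-f')^2}{\phi}=O(m^{-2a}).$$

Also $1-\int_Ef=\int_{E^c}\phi(1+P)+O(m^{-6})=O(m^{-5})$, and likewise for $f'$. So the squared Hellinger distance is $O(m^{-2a})$. The total variation distance between samples of size $n$ is therefore $O(\sqrt n\,m^{-a})$. The test requires it to be at least $1/2$. □

**Theorem 4** *Fix two stable models with regular errors and parameters $\theta,\theta'$. Consider tests with both error probabilities at most $1/4$.*

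*(a) If $\Phi_2(\theta)=\Phi_2(\theta')$, testing one model against the other takes $\Omega(m)$ samples.*

*Now suppose that the second model is obtained from the first through a monomial $M$.*

*(b) Testing one against the other takes $\Omega(m^2)$ samples.*

*(c) The coefficients of the second can be changed by $O(1/m)$ so that the test takes $\Omega(m^3)$ samples. If $\kappa=0$, it takes $\Omega(m^4)$.*

*(d) If $\theta,\theta'$ are skewed and tied, the second model can be replaced by one with parameter $\theta'+O(1/m)$ so that the test takes $\Omega(m^4)$ samples.*

*If the second model has no self-loops, the changes in (c) and (d) can preserve this, after rescaling its errors by $1+O(1/m)$.*

**Proof:** We apply Theorem 3, recalling that the $k$-th cumulant is $m^{1-k/2}K^m_k$. In (a), all cumulants differ by $O(m^{-1/2})$. In (b), all the $\Phi_k$ agree, so the $k$-th cumulants differ by $O(m^{-k/2})$.

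For (c) and (d), take $\theta'_m=(\theta+v/m)^M$ for a fixed direction $v$. Theorem 1 gives

$$K^m(\theta'_m)-K^m(\theta)=\frac{d\Phi_\theta(v)+R(\theta')-R(\theta)}{m}+O(m^{-2}). \tag{9}$$

In (c), let $v$ change only $B$. Every quadratic form can be written as $\sum_i2\omega_iw_i\ell_i$, so we can choose $v$ to cancel the quadratic part of the numerator. The covariances then differ by $O(m^{-2})$. For $k\ge3$, the $k$-th cumulants still differ by $O(m^{-k/2})$. Thus $a=3/2$ is allowed. If $\kappa=0$, both third cumulants vanish and $a=2$ is allowed.

In (d), Theorem 2(a) gives a $v$ that cancels the whole numerator. To realize the required change in $(\omega_i,\kappa_i)$, add to $\mathbf e_i$ an independent centered Poisson variable of rate $\lambda/m$ multiplied by $\pm L$. Then rescale by $1+s/m$. Up to $O(m^{-2})$, the change is

$$m^{-1}\left[s\,(2\omega_i,3\kappa_i)+\lambda\,(L^2,\pm L^3)\right].$$

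For $L>3|\kappa_i|/(2\omega_i)$, the bracket takes every value in $\mathbb R^2$ as $s\in\mathbb R$, $\lambda\ge0$ and the sign vary. Each higher error cumulant changes by $O(1/m)$. All cumulants of the averages now differ by $O(m^{-2})$.

Finally, self-loops of size $O(1/m)$ can be removed by passing to an equivalent model through a diagonal matrix $I+O(1/m)$. By Theorem 1, this changes each $K_k^m$ by $O(m^{-2})$. □

### 4.3 The estimator attains the rates $m$ and $m^3$

**Theorem 5** *For every $\mathcal K$, $\Lambda$ and $\varepsilon>0$ there is a constant $c_1$ such that the following holds for large $m$. Let the true model have parameter $\theta\in\mathcal K$ and errors with sixth moments at most $\Lambda$. If $n\ge c_1m$, then with probability at least $3/4$, the pair $(\theta,\hat\theta)$ is within $\varepsilon$ of an equivalent pair in $\mathcal K^2$. If $n\ge c_1m^3$, the same holds with "tied" in place of "equivalent".*

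**Proof:** There is an $\eta>0$ such that, for large $m$, every pair in $\mathcal K^2$ with $\|K^m(\theta)-K^m(\theta')\|\le\eta/m$ is within $\varepsilon$ of a tied pair. Otherwise a convergent subsequence of counterexamples would contradict Theorem 2(b). The same holds for equivalent pairs, with $\eta$ in place of $\eta/m$.

By Theorem 1, the sixth moments of $\mathbf y$ are bounded. So $\mathbb E\|\widehat K-K^m(\theta)\|^2=O(m/n)$. By the definition of $\hat\theta$,

$$\|K^m(\hat\theta)-K^m(\theta)\|\le2\|\widehat K-K^m(\theta)\|.$$

Chebyshev's inequality finishes the proof. □

**Corollary 1** *Let $\theta\ne\theta'$ be stable and skewed. If they are not equivalent, then $n_m(\theta,\theta')=O(m)$, and this order is exact when $\Phi_2(\theta)=\Phi_2(\theta')$. If they are equivalent but not tied, then $n_m(\theta,\theta')=\Theta(m^3)$. If they are tied, then $n_m(\theta,\theta')=\Omega(m^4)$.*

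**Proof:** Theorem 4, with Gamma errors, gives the lower bounds. For the upper bounds, let $\mathcal K$ be the union of the two closed neighborhoods, and report the one containing $\hat\theta$. Both relations are closed. So for small $r$, pairs with one point in each neighborhood stay at a positive distance from the equivalent pairs in the first case, and from the tied pairs in the second. Apply Theorem 5. □

In Example 1, $M$ commutes with $B$, so $C$ is $B'$ or $B''$ itself. The only invariant is

$$U_{12}=-\left(\omega_1\frac{\kappa_2}{\kappa_1}+\omega_2\frac{\kappa_1}{\kappa_2}\right)\sum_{j\geq1}(\operatorname{Im}\mu^j)^2,$$

where $\mu$ is an eigenvalue. The first factor is non-zero. The sum is $3/5$ for $B$ and $B'$, and $52/75$ for $B''$. Thus deciding the sign of the causal effect takes $\Theta(m^3)$ samples against $B''$, and $\Omega(m^4)$ against $B'$.

### 4.4 Ties are exceptional without self-loops

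Even without self-loops, a class can have several stable members [8]. For instance, the coefficients

$$\mathbf x_1\leftarrow-1.6\,\mathbf x_2+0.7\,\mathbf x_3,\qquad \mathbf x_2\leftarrow\mathbf x_1,\qquad \mathbf x_3\leftarrow\mathbf x_1$$

have characteristic polynomial $z(z^2+0.9)$. Exchanging the first two equations and normalizing gives $(z-\frac12)(z^2+\frac12z+\frac78)$. Both are stable, so Theorem 4 applies. We now show that, almost everywhere, such ambiguities are not ties.

We use two observations. First, (5) has a unique solution for any complex $X$ in which no two eigenvalues, equal or not, have product 1. Call such an $X$ *nonresonant*. This extends $G^i$ to a rational function that is regular at nonresonant matrices.

Second, each outer entry of each Gramian appears, times a non-zero factor, as the coefficient of some $\omega_j$ in some $U_{ab}$. Hence:

(∗) If $B$ and $C$ differ in an outer Gramian entry, then for each skewed $\kappa$, the equality $U(B)=U(C)$ confines $\omega$ to a hyperplane.

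**Theorem 6** *Fix any directed graph without self-loops. Almost every stable skewed parameter on this graph is tied to no other parameter without self-loops, on any graph.*

**Proof:** Write $M\delta_a=\nu_a\delta_{\pi(a)}$. The model $\theta^M$ has no self-loops exactly when $C$ has zero diagonal, that is, when $\nu_a(I-B)_{a,\pi(a)}=1$ for all $a$. So each permutation $\pi$ gives at most one $C$, which is a rational function of $B$. The identity gives $M=I$.

Let $\pi\neq\mathrm{id}$. It can occur only if the graph contains $\pi(a)\to a$ for every $a$ that $\pi$ moves. Give these edges weight $c\in(0,1)$, and all others weight zero. Then $C$ consists of the reversed cycles with weights $1/c$, and is nonresonant.

Take $a\ne i$ on one such cycle, of length $l$. By (5), $G^i_{aa}(B)$ is a positive multiple of $1/(1-c^{2l})$, and $G^i_{aa}(C)$ is a positive multiple of $1/(1-c^{-2l})$. These have opposite signs. So the two rational functions differ at almost every $B$. Apply (∗) to each of the finitely many $\pi$. □

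### 4.5 Adding unknown self-loops

With self-loops, each permutation gives a $d$-dimensional family of competitors, and we must exclude them all at once.

In this section $d\ge5$, and the graph has a self-loop at every vertex and a directed cycle through all the vertices. Any other edges are allowed. Label the vertices by $\mathbb Z_d$ so that this cycle has edges $a\to a+1$. Let $V$ be the space of matrices supported on the graph. The competitors are unrestricted, and may even have self-loops of coefficient 1.

We calculate at one point of $V$. Fix a transcendental $c\in(0,1)$, put $q=c^d$, and define $B_0\delta_a=c\,\delta_{a+1}$. Write $\langle a\rangle$ for the residue of $a$ in $\{0,\dots,d-1\}$. At $B_0$ the Gramians are diagonal, and

$$A_{ab}=\frac{c^{\langle a-b\rangle}}{1-q},\qquad G^i_{aa}=\frac{c^{2\langle a-i\rangle}}{1-q^2}. \tag{10}$$

**Theorem 7** *For almost every stable $B\in V$, and every monomial $M\ne I$ such that $C=I-(I-B)M$ is stable, $B$ and $C$ differ in an outer Gramian entry.*

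**Proof:** Work over $\mathbb C$. Call a nonresonant $B$ supported on the graph *bad* if some monomial $M\ne I$ gives a nonresonant $C$ with the same outer entries. By Chevalley's theorem, the bad set is constructible. It therefore either lies in a proper algebraic subset, which proves the theorem, or is dense in the usual topology.

Suppose it is dense. Take a sequence of bad matrices $B\to B_0$, with their matrices $M$, and write $M\delta_a=\nu_a\delta_{\pi(a)}$. We pass to subsequences freely, so $\pi$ is fixed.

*Step 1: equations for $\nu$.* With $J=(I-B)M$ and $G'=G^i(C)$, equation (5) reads

$$JG'+G'J^T-JG'J^T=\delta_i\delta_i^T. \tag{11}$$

Near $B_0$, no entry of $A$ vanishes. For distinct $i,a,b$, put

$$p=A^T\Big(\frac{\delta_{\pi(a)}}{A_{\pi(a),i}}-\frac{\delta_{\pi(b)}}{A_{\pi(b),i}}\Big),\qquad v=J^Tp=\frac{\nu_a\delta_a}{A_{\pi(a),i}}-\frac{\nu_b\delta_b}{A_{\pi(b),i}}.$$

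Both vectors have $i$-th coordinate zero. Multiplying (11) by $p^T$ and $p$ thus involves only outer entries, which $C$ shares with $B$. So

$$v^TG^i(B)\,v=2\,v^TG^i(B)\,p. \tag{12}$$

To evaluate this at $B_0$, put

$$z_a=\nu_a\,c^{\langle a-i\rangle-\langle\pi(a)-i\rangle},\qquad \chi(k)=\mathbf 1\{\langle k-i\rangle\le\langle\pi(a)-i\rangle\}-\mathbf 1\{\langle k-i\rangle\le\langle\pi(b)-i\rangle\}.$$

By (10), $c^{\langle k-i\rangle}p_k=(1-q)\chi(k)$. After cancelling a non-zero constant, (12) at $B_0$ becomes

$$z_a^2+z_b^2=2\chi(a)z_a-2\chi(b)z_b. \tag{13}$$

For fixed $i$, the forms $z_a^2+z_b^2$ have no common zero except the origin, since there are at least three unknowns. It follows that $\nu$ stays bounded along the sequence. Otherwise, dividing (12) by $\|\nu\|^2$ would give, in the limit, a non-zero common zero for some $i$. So $\nu\to\nu^*$, and $\nu^*$ satisfies all the equations (13).

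*Step 2: $\nu^*\ne0$.* Suppose that $\nu\to0$, and fix an $i$ for which $|\nu_i|$ is largest along the sequence. Then $J\to0$ and $J/\nu_i\to Z$ for some $Z$. The vector $h=Z\delta_i$ is a column of $I-B_0$, so it has two non-zero entries.

The outer entries of $G'$ are bounded. Hence $\nu_iG'=\delta_ig^T+g\delta_i^T+o(1)$ for some vectors $g$. Divide (11) by $1+\|g\|$ and take a limit. This gives $(\bar g,\lambda)\ne(0,0)$ with

$$h\bar g^T+\bar gh^T+(Z\bar g)\delta_i^T+\delta_i(Z\bar g)^T=\lambda\,\delta_i\delta_i^T.$$

Since $h$ has a non-zero entry other than the $i$-th, the outer entries of this equation force $\bar g=\gamma\delta_i$. The equation becomes $2\gamma(h\delta_i^T+\delta_ih^T)=\lambda\delta_i\delta_i^T$. So $\gamma=0$ and $\lambda=0$, a contradiction.

*Step 3: no coordinate of $\nu^*$ is zero.* Deleting the cycle edges that leave $\pi(a)$ and $\pi(b)$ cuts the cycle into two arcs. The function $\chi$ vanishes on the arc containing $i$.

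Suppose $\nu_a^*=0\ne\nu_b^*$. Then (13) gives $\chi(b)\ne0$ for every $i\notin\{a,b\}$. So the arc containing $b$ is a subset of $\{a,b\}$. We count the possibilities in two ways.

- Given $a$, the vertex $b$ is the first vertex other than $a$ reached from the deleted edge at $\pi(a)$, going either forward or backward. So at most two coordinates of $\nu^*$ are non-zero.
- Given $b$, the arc is $\{b\}$, $\{b,b+1\}$ or $\{b-1,b\}$. Accordingly, $\{\pi(a),\pi(b)\}$ is $\{b-1,b\}$, $\{b-1,b+1\}$ or $\{b-2,b\}$. The vertex $\pi(b)$ lies in at most two of these sets, and each of them then determines $a$. So at most two coordinates are zero.

This contradicts $d\ge5$.

*Step 4: only two permutations remain.* For fixed $i$, the system (13) has integer coefficients. Its complex solution set is bounded, by the argument in Step 1, and therefore finite. So the numbers $z_a$ obtained from $\nu^*$ are algebraic, and by Step 3 they are non-zero.

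If $\pi(a)\notin\{a,a-1\}$, the values of $z_a$ for $i=\pi(a)$ and for $i=a-1$ have ratio $q$, which is transcendental. Hence $\pi(a)\in\{a,a-1\}$ for every $a$. So $\pi$ is the shift $a\mapsto a-1$ or the identity.

*Step 5: the shift.* Here $z_a=c\nu^*_a$. Taking $i=a-1$ in (13) gives $z_a^2+z_b^2=-2z_a$ for all $b\notin\{a,a-1\}$. So all the squares $z_b^2$ are equal, and then $z_a=-1$ for all $a$.

Thus $C$ tends to the reversed cycle with weights $1/c$. This matrix is nonresonant, and its Gramians have negative diagonal entries, as in Theorem 6. Those of $B_0$ are positive. By continuity, the outer entries cannot have agreed along the sequence.

*Step 6: the identity.* Here $z_a=\nu^*_a$. Taking $i=a-1$ gives $z_a^2+z_b^2=2z_b$ for all $b\notin\{a,a-1\}$. Again all the squares are equal, so $\nu^*=(1,\dots,1)$.

The $d$ equations with $(i,b)=(a-1,a+1)$ have Jacobian $2I$ at this point. By the implicit function theorem, for $B$ near $B_0$ the system (12) has at most one solution near $(1,\dots,1)$. But $M=I$ always solves (12). So eventually $M=I$ along the sequence, a contradiction. □

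**Theorem 8** *Almost every stable skewed parameter with $B\in V$ is tied to no other parameter.*

**Proof:** We show that, almost everywhere, $T$ alone leaves finitely many competitors.

Consider the map $s\mapsto T\big(B+(I-B)\operatorname{diag}(s)\big)$ near $s=0$. We claim that its derivative is injective at $B=B_0$. Differentiating (5) there gives

$$\dot G-B_0\dot GB_0^T=\dot BGB_0^T+B_0G\dot B^T,\qquad \dot B=\operatorname{diag}(s)-B_0\operatorname{diag}(s).$$

The second term of $\dot B$ affects only diagonal entries of $\dot G$. The first affects only entries between neighbors on the cycle. By (10),

$$\dot G^i_{b,b+1}=\frac{c}{(1-q^2)^2}\sum_ks_k\,c^{2\langle k-i\rangle+2\langle b-k\rangle}=\frac{c^{1+2\langle b-i\rangle}}{(1-q^2)^2}\Big((1-q^2)\sum_{k\in[i,b]}s_k+q^2\sum_ks_k\Big),$$

where $[i,b]$ is the arc from $i$ to $b$. If this arc has between $3$ and $d-2$ vertices, then $i$ is adjacent on the cycle to neither $b$ nor $b+1$. In that case $\dot T_{b,b+1,i}=\kappa_i\dot G^i_{b,b+1}$.

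Suppose $\dot T=0$. Summing the bracket over all arcs with three vertices gives $\sum_ks_k=0$. So $s$ sums to zero on every arc with $3$ or $d-2$ vertices. By taking complements, it also sums to zero on every arc with two vertices. Hence $s=0$, which proves the claim. The derivative is rational in $(B,\kappa)$, so it is injective at almost every $(B,\kappa)$.

Fix a permutation $\pi$. Let $Y$ be the semialgebraic set of triples $(B,\kappa,M)$ such that:

- $B\in V$ is stable, and the derivative is injective at $(B,\kappa)$;
- $M$ has permutation $\pi$, and $C$ is stable;
- $T(B)=T(C)$.

Map $Y$ to $(C,\kappa)$. Since $I\in V$, the matrix $I-C$ lies in $V$ with its columns permuted. So the image has dimension at most $\dim V+d$. Within one fiber, $T(B)$ is constant and the matrices $I-B$ differ by diagonal factors on the right. Injectivity of the derivative makes each fiber discrete. Therefore $\dim Y\le\dim V+d$.

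It follows that, for almost every $(B,\kappa)$, only finitely many $M$ give a stable $C$ with $T(B)=T(C)$. By Theorem 7, we may assume that each such $M\ne I$ changes an outer Gramian entry. By (∗), each of them gives a tie only for $\omega$ in a hyperplane. Fubini's theorem completes the proof. □

**Corollary 2** *In the setting of Theorem 6 or Theorem 8, almost every stable skewed parameter has a compact neighborhood $\mathcal K_0$, among the parameters on its graph, with the following property. Let $\mathcal K\supseteq\mathcal K_0$ be any compact set of stable skewed parameters, without self-loops in the setting of Theorem 6. For each $\varepsilon>0$, given $O(m^3)$ samples, $\hat\theta$ estimates $B$ to within $\varepsilon$ with probability at least $3/4$, uniformly over $\mathcal K_0$ and errors with sixth moments at most $\Lambda$.*

*For the complete graph with self-loops, $d\ge5$, small $\varepsilon$ and large $\Lambda$, every estimator with this guarantee needs $\Omega(m^3)$ samples.*

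**Proof:** The exceptional set is semialgebraic and null, so its closure is null. Choose $\mathcal K_0$ outside that closure. The pairs in $\mathcal K_0\times\mathcal K$ at distance at least $\varepsilon$ from each other form a compact set with no tied pair. Theorem 5 gives the upper bound.

For the complete graph, the interior of $\mathcal K_0$ contains both $\theta$ and $\theta^{tI}$ for some $t<1$. Their coefficient matrices differ, so Theorem 4(c) gives the lower bound. □

## 5 Discussion

For averages of stable dynamics with skewed errors, the equivalence class of Lacerda et al. is the finest possible answer throughout the range $m\ll n\ll m^3$. At order $m^3$, the data add exactly the invariants $T$ and $U$. In the settings of Theorems 6 and 8, these almost always determine the coefficient matrix, including the direction of every cycle.

Several questions remain:

- The change made in Theorem 4(c) may add edges of strength $O(1/m)$. If the graph is sparse and such weak edges are ruled out, we have proved only the $\Omega(m^2)$ bound of Theorem 4(b). Which graphs attain it?
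- Does Theorem 8 hold for all strongly connected graphs on at least five vertices? What happens with three or four?
- We have only lower bounds for tied pairs and for errors without skewness. When is $m^4$ the exact order?
- Our estimator solves a non-convex problem, and we have not tracked the dependence on $d$. Can the rate $m^3$ be attained in polynomial time?

## References

[1] R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[2] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[3] H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

[4] M. Drton, M. Garrote-López, N. Nikov, E. Robeva and Y. S. Wang. Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767, 2025.

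[5] S. Fan, M. Gong and K. Zhang. On the recoverability of causal relations from temporally aggregated i.i.d. data. *ICML*, 2024.

[6] F. M. Fisher. A correspondence principle for simultaneous equation models. *Econometrica* 38, 1970.

[7] M. Gong, K. Zhang, B. Schölkopf, C. Glymour and D. Tao. Causal discovery from temporally aggregated time series. *UAI*, 2017.

[8] G. Lacerda, P. Spirtes, J. Ramsey and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008. arXiv:1206.3273.

[9] F. Madaleno, F. C. Pereira and A. Markham. Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163, 2026.

[10] S. Oh, S. Han and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.

[11] C. O. Recke et al. Identifiability in graphical discrete Lyapunov models. Preprint, 2026.

[12] E. Sharifian, S. Salehkaleybar and N. Kiyavash. Near-optimal experiment design in linear non-Gaussian cyclic models. arXiv:2509.21423, 2025.

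[13] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7, 2006.

[14] A. Sokol, M. H. Maathuis and B. Falkeborg. Quantifying identifiability in independent component analysis. *Electronic Journal of Statistics* 8, 2014.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
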